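# Sharp exponent ranges for normalized metrics on real-valued data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. proved that the $\ell^p$ norm of the two areas between integrable functions, divided by the area of their envelope, is a metric for every $p\ge1$. We replace the areas by $L^r$ norms, so that their family becomes the edge $r=1$ of a two-parameter family. For $p\ge r$ we prove that the resulting distance is a metric on nonnegative data if and only if $1/p+1/r\ge1$. On signed data the same criterion is exact for $r\ge3/2$, and we determine the threshold asymptotically as $r\downarrow1$. In particular, $\|f-g\|_r/\|\max(|f|,|g|,|f-g|)\|_r$ is a metric if and only if $1\le r\le2$. We also prove a conjecture of Kjos-Hanssen on a second normalization of the distances of Yang et al., and find all exponents for which that normalization is a metric.

**Keywords.** Distance, metric, Jaccard distance, Marczewski–Steinhaus distance, normalization.

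## 1. Introduction

Distance-based learning often calls for a relative notion of distance, under which a fixed discrepancy matters less between large objects than between small ones. Dividing a norm by the size of its two arguments achieves this, but it can destroy the triangle inequality on which exact search and clustering algorithms depend.

Marczewski and Steinhaus [8] found a denominator that preserves the triangle inequality for the $L^1$ distance. Yang et al. [9] showed that the same denominator works for a family of numerators that treat the positive and negative parts of the difference separately. Both results measure size by an integral. This paper asks how far the theorem of Yang et al. extends when size is measured by an $L^r$ norm, including the Euclidean norm.

Section 2 explains the difficulty and lists the contributions. Sections 3 and 4 state the results, Section 5 discusses earlier work, and Section 6 records what remains open. The proofs are in the Appendix.

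## 2. Motivation and contributions

### 2.1. A motivating example

Consider the one-sided ratio
$$\rho(f,g)=\frac{\|(f-g)^+\|_r}{\|\max(|f|,|g|,|f-g|)\|_r}.$$
The proof in [9] shows that $\rho(f,h)\le\rho(f,g)+\rho(g,h)$ when $r=1$, and combines the two sides by Minkowski's inequality.

This inequality is false for every $r>1$. Take $f=(1,1)$, $g=(1+\eta,1)$ and $h=(1,0)$ with $\eta>0$ small. Then $\rho(f,g)=0$. Passing from $\rho(f,h)$ to $\rho(g,h)$ increases the numerator by order $\eta^r$ and the denominator by order $\eta$, so $\rho(g,h)<\rho(f,h)$. For $r>1$, a loss on one side must therefore be offset by a gain on the other. Whether this is possible depends on both exponents.

### 2.2. Contributions

(*i*) We extend the normalized metrics of [9] to $L^r$ and find the exact range of exponents $p\ge r$ on nonnegative data.

(*ii*) On signed data we find the exact range when $p=r$ and when $p\ge r\ge3/2$, and an asymptotically sharp range as $r\downarrow1$. The resulting spaces are complete.

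(*iii*) We prove that the set distance $J_p$ of [5] is a metric exactly when $1\le p\le2$ or $p=\infty$. The case $p=2$ was conjectured there.

## 3. Theoretical Framework

### 3.1. Background

Let $1\le r<\infty$ and $1\le p\le\infty$. We write $L^r$ for the real Lebesgue space over a measure space, and $L^r_+$ for its nonnegative elements. Counting measure gives $\mathbb R^k$ and $\mathbb R^k_+$. "A metric on $L^r$" means a metric for every underlying measure space.

For real $a,b$, let $m(a,b)=\max(|a|,|b|,|a-b|)$. This is the length of the smallest interval containing $0$, $a$ and $b$. Define
$$D(f,g)=\big(\|(f-g)^+\|_r^p+\|(f-g)^-\|_r^p\big)^{1/p},\qquad M(f,g)=\|m(f,g)\|_r,$$
with a maximum in $D$ when $p=\infty$, and put
$$d_N^{p,r}(f,g)=\frac{D(f,g)}{M(f,g)},\qquad d_N^{p,r}(0,0)=0.$$

Yang et al. [9] proved that $d_N^{p,1}$, their $d_N^p$, is a complete metric on integrable functions for every $p\in[1,\infty]$. Their proof applies to any measure. Our main results concern the range $p\ge r$, which contains their whole family.

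On indicator functions, $d_N^{p,r}=(d_N^{p/r})^{1/r}$. The new content of this section therefore concerns real-valued data.

### 3.2. Metrics on nonnegative vectors and functions

Here $M(f,g)=\|\max(f,g)\|_r$. This setting covers counts, histograms, densities and tf-idf vectors.

**Theorem 3.1.** *Let $p\ge r\ge1$. Then $d_N^{p,r}$ is a metric on $L^r_+$ if and only if*
$$\frac1p+\frac1r\ge1.$$
*Otherwise the triangle inequality already fails on $\mathbb R^2_+$.*

At $r=1$ every $p$ is allowed, as in [9]. The admissible interval $r\le p\le r/(r-1)$ shrinks to a point at $r=2$.

### 3.3. Metrics on signed vectors and functions

For $p=r$ the numerator is the Minkowski distance.

**Theorem 3.2.** *The distance*
$$d_N^{r,r}(f,g)=\frac{\|f-g\|_r}{\|\max(|f|,|g|,|f-g|)\|_r}$$
*is a metric on $L^r$ if and only if $1\le r\le2$.*

For $p\ge r>1$, put
$$q=\frac r{r-1},\qquad \gamma=q\Big(\frac1r-\frac1p\Big)\ge0.$$
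The condition $1/p+1/r\ge1$ is equivalent to $\gamma\le q-2$.

**Theorem 3.3.** *Let $p\ge r>1$.*

1. *If $\gamma\le\min(1,q-2)$, then $d_N^{p,r}$ is a metric on $L^r$.*
2. *If $\gamma\le\log_2(q-1)-3$, then $d_N^{p,r}$ is a metric on $L^r$.*
3. *If $d_N^{p,r}$ is a metric on $\mathbb R^3$, then $\gamma\le q-2$ and $\gamma<\log_2(eq)$.*

*In particular, for $r\ge3/2$ it is a metric on $L^r$ if and only if $1/p+1/r\ge1$.*

As $r\downarrow1$, the bounds on $p$ in parts 2 and 3 both take the form
$$p=1+(r-1)\log_2\frac1{r-1}+O(r-1).$$
The signed range is thus discontinuous at $r=1$. Every $p$ is allowed there, but each fixed $p>1$ fails when $r>1$ is close enough to $1$.

**Theorem 3.4.** *If $p\ge r$ and $d_N^{p,r}$ is a metric on $L^r$ or $L^r_+$, then it takes values in $[0,1]$ and the space is complete.*

Allowing $p<r$ gives no further metrics when $r\ge2$.

**Proposition 3.5.** *Let $r\ge2$ and $1\le p\le\infty$. If $d_N^{p,r}$ is a metric on $\mathbb R^3_+$, then $p=r=2$.*

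## 4. Connections with other dissimilarity measures

### 4.1. Equivalence with relative Minkowski distances

The new distances agree with the relative error up to constants that do not depend on the dimension.

**Proposition 4.1.** *For $p\ge r$ and $f,g$ not both zero,*
$$\frac14\cdot\frac{\|f-g\|_r}{\max(\|f\|_r,\|g\|_r)}\le d_N^{p,r}(f,g)\le\frac{\|f-g\|_r}{\max(\|f\|_r,\|g\|_r)}.$$

### 4.2. Interpolation with the normalized information distance

Let $\Delta_p$ denote $D$ at $r=1$. This is the unnormalized metric of [9]. For $f,g\in L^1_+$, define
$$J_p(f,g)=\left(\frac{2\Delta_p(f,g)^p}{\|f\|_1^p+\|g\|_1^p+\Delta_p(f,g)^p}\right)^{1/p},\qquad J_p(0,0)=0,$$
and let $J_\infty$ be the limit as $p\to\infty$.

On finite sets, $J_1$ is the Jaccard distance and $J_\infty$ is an analogue of the normalized information distance. Both are metrics [5]. Kjos-Hanssen [5, Section 3] showed that $J_3$ is not a metric and conjectured that $J_2$ is.

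**Theorem 4.2.** *Let $1\le p\le\infty$. Then $J_p$ is a metric on finite sets if and only if $p\le2$ or $p=\infty$. For $1<p\le2$ it is a metric on all of $L^1_+$.*

## 5. Related Work

### 5.1. Normalized distances on sets

The closest results are those of Yang et al. [9] and Kjos-Hanssen [5]. The latter also proves that $\Delta_p(A,B)/(|A\cap B|+\Delta_p(A,B))$ is a metric for every $p\ge1$. Our counterexample to $J_p$ for $p>2$ uses the configuration of his counterexample for $p=3$.

Kosub [7] and Bădică and Bădică [1] generalize the Jaccard distance through valuations of unions, intersections and symmetric differences in a lattice. Their numerators differ from the $L^r$ norms of pointwise differences considered here.

### 5.2. Normalized distances on normed spaces

The numerator $D$ comes from a norm introduced on sequence spaces by Bynum [2]. Klamkin and Meir [6] and Hästö [4] study denominators that depend only on $\|f\|$ and $\|g\|$. They use Ptolemy's inequality, which among normed spaces holds only in inner product spaces.

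The Steinhaus, or biotope, transform [3] turns any norm into the metric $2\|f-g\|/(\|f\|+\|g\|+\|f-g\|)$. For the $L^1$ norm this equals $d_N^{1,1}$. For $r>1$ it differs from $d_N^{r,r}$, whose denominator takes the norm after adding pointwise.

## 6. Conclusions

The theorem of Yang et al. extends from $r=1$ to a two-dimensional region of exponents. For $p\ge r$, that region is cut out by Hölder conjugacy on nonnegative data, and it is strictly smaller on signed data.

Two cases are not settled here. For signed data with $1<r<3/2$, Theorem 3.3 leaves an interval of values of $\gamma$ of length less than $5$ undecided. We also do not classify the range $p<r<2$.

# Appendix

## 7. Lemmas and Proofs

Write $d=d_N^{p,r}$ and $\|\cdot\|=\|\cdot\|_r$. All our distances are symmetric and vanish exactly on the diagonal, so only the triangle inequality is in question.

### 7.1. Preliminaries

In Sections 7.1–7.3 we assume $1<r\le2$ and $r\le p<\infty$. Set
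$$s=r-1,\qquad \delta=1-r/p=s\gamma,$$
with the convention $0^0=1$. The condition $1/p+1/r\ge1$ reads $\delta\le1-s$.

**Lemma 7.1.** *Let $x,y>0$ and $0\le\nu<H$ satisfy $x(H-\nu)^{1/s}+yH^{1/s}\le1$. Then, for $0\le b\le u$,*
$$x^{-s}(u-b)^r+y^{-s}b^r\ge(H-\nu)u^r+\nu b^r.$$

*Proof.* Put $\xi=x(H-\nu)^{1/s}$ and $\zeta=yH^{1/s}$. Since $\xi+\zeta\le1$, convexity gives $u^r\le\xi^{-s}(u-b)^r+\zeta^{-s}b^r$. Also $b^r\le\zeta^{-s}b^r$. Multiply these by $H-\nu$ and $\nu$, respectively, and add. ∎

Taking $H=1$ and $\nu=0$ gives, for $c,t\ge0$ and $0<\theta<1$,
$$(c+t)^r\le\kappa c^r+\theta^{-s}t^r,\qquad \kappa=(1-\theta)^{-s}.\tag{1}$$
Hölder's inequality gives, for $\omega_+,\omega_-\ge0$,
$$\omega_+^\delta\|(f-g)^+\|^r+\omega_-^\delta\|(f-g)^-\|^r\le(\omega_++\omega_-)^\delta D(f,g)^r.\tag{2}$$

**A violating triple.** Suppose that $d(f,g)+d(g,h)<d(f,h)$. The three functions are then distinct. Scale them so that $M(f,h)=1$, and put $L=D(f,h)^r$. Since $D(f,h)\le\|f-h\|\le M(f,h)$, we have $0<L\le1$. There are $\alpha,\beta>0$ with $\alpha+\beta=1$ such that
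$$D(f,g)^r<\alpha^rL\,M(f,g)^r,\qquad D(g,h)^r<\beta^rL\,M(g,h)^r.\tag{3}$$
Let $P=\|(f-h)^+\|$ and $N=\|(f-h)^-\|$, and set
$$\pi_+=\frac{P^p}{P^p+N^p},\qquad \pi_-=1-\pi_+,\qquad z_\pm=\pi_\pm^\delta\le1.$$
Then
$$z_+P^r+z_-N^r=L.\tag{4}$$

### 7.2. Nonnegative functions

*Proof of Theorem 3.1, sufficiency.* If $r>1$, the hypotheses force $r\le2$ and $p<\infty$. Assume $\delta\le1-s$, and take a nonnegative violating triple. Let $g_0$ be the pointwise median of $f,g,h$, and put
$$a=\|(g_0-f)^+\|\le N,\qquad b=\|(g_0-h)^+\|\le P,\qquad E=\|(g-g_0)^+\|.$$
Set $\theta=L\alpha\beta$ and $\kappa=(1-\theta)^{-s}$.

*Denominators.* On $\{f>h\}$ we have $\max(g_0,h)=g_0$, and convexity gives $f^r-g_0^r\ge(f-h)^r-(g_0-h)^r$. Elsewhere $\max(g_0,h)=\max(f,h)$. Hence $M(g_0,h)^r\le1-(P^r-b^r)$. Symmetrically, $M(f,g_0)^r\le1-(N^r-a^r)$.

Replacing $g_0$ by $g$ increases either value of $M$ by at most $E$. By (1),
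$$\alpha M(f,g)^r+\beta M(g,h)^r\le\kappa\big[1-\beta(P^r-b^r)-\alpha(N^r-a^r)\big]+\theta^{-s}E^r.\tag{5}$$

*Numerators.* The median lies between any two of $f,g,h$. Consequently
$$(f-g)^+\ge(f-h)^+-(g_0-h)^+\ge0,\qquad (g-f)^+=(g_0-f)^++(g-g_0)^+.$$
Thus $\|(f-g)^+\|\ge P-b$ and $\|(f-g)^-\|^r\ge a^r+E^r$.

Apply (2) with $\omega_+=\pi_+(1-L\beta)$ and $\omega_-=1-\omega_+\ge\max(\pi_-,L\beta)$. Since $\delta\le1-s$, this gives the first line below, and the second is symmetric:
$$\begin{aligned}D(f,g)^r&\ge z_+(1-L\beta)^{1-s}(P-b)^r+z_-a^r+(L\beta)^{1-s}E^r,\\ D(g,h)^r&\ge z_-(1-L\alpha)^{1-s}(N-a)^r+z_+b^r+(L\alpha)^{1-s}E^r.\end{aligned}\tag{6}$$

*Comparison.* Apply Lemma 7.1 with $x=\alpha(1-L\beta)^{1-1/s}$, $y=\beta$, $H=\kappa$ and $\nu=\kappa L\beta$. Its hypothesis holds with equality, because $\alpha(1-L\beta)+\beta=1-\theta$. We obtain
$$\alpha^{-s}(1-L\beta)^{1-s}(P-b)^r+\beta^{-s}b^r\ge\kappa\big[P^r-L\beta(P^r-b^r)\big].$$
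The same holds with $(\alpha,\beta,P,b)$ replaced by $(\beta,\alpha,N,a)$. Moreover,
$$\alpha^{-s}(L\beta)^{1-s}+\beta^{-s}(L\alpha)^{1-s}=L\theta^{-s}.$$
Combining these facts with (6), (4) and $z_\pm\le1$ gives
$$\alpha^{-s}D(f,g)^r+\beta^{-s}D(g,h)^r\ge L\kappa\big[1-\beta(P^r-b^r)-\alpha(N^r-a^r)\big]+L\theta^{-s}E^r.$$
By (5), the right side is at least $L\big(\alpha M(f,g)^r+\beta M(g,h)^r\big)$. This contradicts (3).

The case $r=1$ is the theorem of [9]. ∎

### 7.3. Signed functions

The next lemma reduces the triangle inequality to a choice of six numbers.

**Lemma 7.2.** *Suppose that for all $L\in(0,1]$ and $0<\alpha\le\beta$ with $\alpha+\beta=1$, there are $x,y,H>0$, $\tau_1,\tau_2\ge0$ and $\theta\in(0,1)$ such that the numbers*
$$\nu_1=\alpha^rLx^{-s}(1+\tau_1)^\delta,\qquad \nu_2=\beta^rLy^{-s}(1+\tau_2)^\delta,\qquad \nu=\nu_1+\nu_2$$
*satisfy*

(a) $LH\ge\nu\left(\dfrac{1-L\theta}{1-\theta}\right)^s$;

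(b) $x(H-\nu_2)^{1/s}+yH^{1/s}\le1$ and $xH^{1/s}+y(H-\nu_1)^{1/s}\le1$;

(c) $\min\big(\tau_1^\delta x^{-s}+y^{-s},\ x^{-s}+\tau_2^\delta y^{-s}\big)\ge\nu\theta^{-s}$.

*Then $d$ is a metric on $L^r$.*

*Proof.* Condition (a) implies $H\ge\nu$, so (b) makes sense. Condition (b) implies $x^{-s},y^{-s}\ge H$.

Take a violating triple. After exchanging $f$ and $h$ if necessary, $\alpha\le\beta$. Put
$$w_\pm=x^{-s}(\pi_\pm+\tau_1\pi_\mp)^\delta\ge x^{-s}z_\pm,\qquad w'_\pm=y^{-s}(\pi_\pm+\tau_2\pi_\mp)^\delta\ge y^{-s}z_\pm.$$
Each sum $w_\mp+w'_\pm$ is concave in $\pi_+\in[0,1]$, and its endpoint values are the two expressions in (c). Therefore
$$w_\mp+w'_\pm\ge\nu\theta^{-s}.\tag{7}$$
Define the function
$$S=\sum_\pm w_\pm\big((f-g)^\pm\big)^r+\sum_\pm w'_\pm\big((g-h)^\pm\big)^r,$$
and let $m_1=m(f,g)$ and $m_2=m(g,h)$. By (2) and (3),
$$\int\big(S-\nu_1m_1^r-\nu_2m_2^r\big)<0.\tag{8}$$

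At each point, write $u=|f-h|$ and $m=m(f,h)\ge u$. Let $z=z_+$ where $f\ge h$ and $z=z_-$ elsewhere, and define $c\ge0$ by $c^r=m^r-zu^r$. With $\kappa=(1-\theta)^{-s}$, we claim that
$$S-\nu_1m_1^r-\nu_2m_2^r\ge(H-\nu)zu^r-\nu\kappa c^r.\tag{9}$$

*Case 1: $g$ lies between $f$ and $h$.* Then $m_1,m_2\le m$. If $g\ge0$, the larger of $f,h$ is the right endpoint of the interval spanned by $0,f,h$, and replacing it by $g$ moves that endpoint to $g$. If $g\le0$, the same holds for the smaller one and the left endpoint. Thus $m_2=m-|f-g|$ or $m_1=m-|g-h|$.

The two possibilities are symmetric, so assume the first. Put $b=|g-h|=u-|f-g|$. By convexity,
$$m^r-m_2^r\ge u^r-b^r\ge z(u^r-b^r).$$
Hence $m_2^r\le c^r+zb^r$, while $m_1^r\le c^r+zu^r$. Lemma 7.1 and (b) give
$$S\ge z\big(x^{-s}(u-b)^r+y^{-s}b^r\big)\ge z\big((H-\nu_2)u^r+\nu_2b^r\big).$$
Subtracting proves (9), since $\kappa\ge1$.

*Case 2: $g$ lies at distance $t>0$ from the interval between $f$ and $h$.* Then $m_1,m_2\le m+t$. The differences $f-g$ and $g-h$ have opposite signs, and their absolute values are $t$ and $u+t$ in some order. If $u>0$, the larger one has the sign of $f-h$. Put $\psi(v)=(v+t)^r-t^r\ge v^r$. By (7),
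$$S\ge\nu\theta^{-s}t^r+Hz\psi(u).$$
The ratio $\psi(v)/v^r=(1+t/v)^r-(t/v)^r$ decreases in $v$. Since $u,c\le m$ and $m^r=zu^r+c^r$, it follows that $\psi(m)\le z\psi(u)+\psi(c)$. Using (1),
$$(m+t)^r\le z\psi(u)+(c+t)^r\le z\psi(u)+\kappa c^r+\theta^{-s}t^r.$$
The left side of (9) is therefore at least $(H-\nu)z\psi(u)-\nu\kappa c^r$. This proves (9).

By (4), $\int zu^r=L$ and $\int c^r=1-L$. So the right side of (9) has integral $LH-\nu\big(L+(1-L)\kappa\big)$. Concavity of $v\mapsto v^s$ gives
$$L+(1-L)\kappa\le\left(\frac{1-L\theta}{1-\theta}\right)^s.$$
The integral is thus nonnegative by (a), contradicting (8). ∎

*Proof of Theorem 3.3, part 1.* The hypothesis is $\delta\le\min(s,1-s)$. Put
$$v=L\alpha\beta,\quad \chi=1-\frac L2,\quad \theta=\frac v\chi,\quad R_1=\frac1{1-v\chi},\quad R_2=\frac{1-L\theta}{1-\theta},\quad R=\sqrt{R_1R_2},$$
and $\Lambda=L\chi R_1$. In Lemma 7.2 choose
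$$x=\alpha,\quad y=\beta,\quad \tau_1=\Lambda\beta^2,\quad \tau_2=\Lambda\alpha^2,\quad H=R^{\min(2s,1)}.$$
These choices are symmetric in $\alpha,\beta$, and we will not use $\alpha\le\beta$. It therefore suffices to check the first half of (b) and of (c).

From $v\le L/4$ and $L\chi\le1/2$ we get $\theta\le1/2$, $R_1\le8/7$ and $\Lambda\le4/7$. Also
$$1\le R_2\le R\le R_1\le1+v.$$
Here $R_2\le R_1$ reduces to $Lv\chi\le L^2/4$, and $R_1\le1+v$ reduces to $v\chi\le L/2$. Finally, $\nu_2\ge L\beta$, and concavity gives
$$\nu\le L(1+\alpha\tau_1+\beta\tau_2)^\delta=LR_1^\delta.$$

*Condition (a).* We have $R_1^\delta R_2^s=R^{2\delta}R_2^{s-\delta}\le R^{s+\delta}\le H$.

*Condition (b).* Let $\zeta=vL^2/(4\chi)$. Expanding the definition of $R$ gives
$$R^2\big((1-v)^2-\zeta\big)=1-Lv-2\zeta.$$
Since $R^2\le2$, it follows that $R^2(1-v)^2\le1-Lv$. Using $R-1\le v$ and $v\le L\alpha$, we obtain
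$$\begin{aligned}\alpha(R-L\beta)^2+\beta R^2&=R^2(1-v)^2+2Rv(R-1)-R^2v^2+Lv\beta\\&\le1-Lv\alpha+v^2(2R-R^2)\le1.\end{aligned}\tag{10}$$
If $s\ge1/2$, then $H=R$, and (b) follows from (10) by monotonicity of power means. If $s\le1/2$, then $H\le R$ and $H^{1/s}=R^2$, so
$$\alpha(H-\nu_2)^{1/s}+\beta H^{1/s}=R^2\big(\alpha(1-\nu_2/H)^{1/s}+\beta\big)\le R^2\big(\alpha(1-L\beta/R)^2+\beta\big)\le1.$$

*Condition (c).* The inequalities $\ln(1/\beta)\le(1-\beta)/\sqrt\beta$ and $\sqrt\beta\le\beta+1/4$ give
$$\beta^{\beta/\alpha}\ge e^{-\sqrt\beta}\ge e^{-1/4}(1-\beta)\ge\Lambda\alpha.$$
By the weighted arithmetic–geometric mean inequality,
$$\beta\cdot\beta^\delta+\alpha(\alpha\Lambda)^{-\delta}\ge\big(\beta^\beta(\alpha\Lambda)^{-\alpha}\big)^\delta\ge1.$$
Since $s\le1-\delta$, this implies
$$\tau_1^\delta\alpha^{-s}+\beta^{-s}=(\alpha\beta)^{-s}\big(\Lambda^\delta\beta^{2\delta+s}+\alpha^s\big)\ge(\alpha\beta)^{-s}\Lambda^\delta.$$
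Multiplied by $\theta^s$, the right side becomes $L^{s+\delta}\chi^{\delta-s}R_1^\delta\ge LR_1^\delta\ge\nu$. ∎

*Proof of Theorem 3.3, part 2.* Put $j=1/s=q-1$, so that $\gamma\le2^\gamma\le j/8$. By part 1 we may assume $\gamma>1$, and then $j>16$. In Lemma 7.2 choose
$$\tau_2=0,\quad y=\beta,\quad x=\alpha U,\quad H=\left(\frac{1-L\theta}{1-\theta}\right)^s,\qquad\text{where }U=(1+\tau_1)^\gamma,$$
with $\tau_1$ and $\theta$ specified below. Then $\nu_1=\alpha L$, $\nu_2=\beta L$, and (a) holds with equality. Put
$$\eta=1-H^{-j}=\frac{(1-L)\theta}{1-L\theta}.$$
We use the bound $kL^{k-1}(1-L)\le1-L^k$, valid for $k\ge1$.

- If $\alpha\ge2/j$, take $\tau_1=0$ and $\theta=\beta L^j$. Then $\nu\theta^{-s}=\beta^{-s}\le\alpha^{-s}$, which gives (c). Since $1-L\theta\ge1-L^j$, we have $\eta\le L/j\le\alpha L/2$.
- If $\alpha<2/j$, take $\tau_1=L$ and $\theta=\alpha UL^{j-\gamma}\le1/4$. Then $\nu\theta^{-s}=L^\delta x^{-s}$, which gives (c). Also $\eta\le\frac43\alpha LU/(j-\gamma)\le\frac4{21}\alpha L$.

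In both cases $\eta\le\alpha L/2$, and so $H\le H^j\le2$. After division by $H^j$, condition (b) follows once we show that
$$\alpha U(1-\beta L/H)^j+\beta\qquad\text{and}\qquad \alpha U+\beta(1-\alpha L/H)^j$$
are both at most $1-\alpha L/2$.

For the first expression,
$$U(1-\beta L/H)^j\le e^{\gamma L-jL/4}\le e^{-L}\le1-L/2.$$
By $(1-t)^j\le1/(1+jt)$ and $\beta\ge1/2$, the second expression is at most
$$1+\alpha(U-1)-\alpha L\,\frac j{4+2j\alpha}.$$
If $\alpha\ge2/j$, then $U=1$ and the fraction is at least $j/(4+j)\ge1/2$. If $\alpha<2/j$, the fraction is at least $j/8\ge2^\gamma$, while $U-1\le(2^\gamma-1)L$ by convexity. This proves (b). ∎

### 7.4. Sharpness and completeness

*Proof of Theorem 3.1, necessity.* Suppose $1/p+1/r<1$. Then $r>1$, and the exponent $p'$ conjugate to $p$ satisfies $p'<r$. For $0<L<1$ and $x,y\ge0$, take
$$f=\big((1-L)^{1/r},L^{1/r}\big),\qquad h=\big((1-L)^{1/r},0\big),\qquad g=f+\eta(x,-y).$$
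As $\eta\downarrow0$, we have $d(f,g)=\eta\|(x,y)\|_p+o(\eta)$. Since $d(g,h)=\|g-h\|/\|g\|$,
$$d(f,h)-d(g,h)=\eta\big(L^{1/r}(1-L)^{1/q}x+(1-L)y\big)+o(\eta).$$
By duality, the triangle inequality for all such triples would imply
$$L^{p'/r}(1-L)^{p'/q}+(1-L)^{p'}\le1.$$
This fails for small $L$, because $p'/r<1$. ∎

*Proof of Theorem 3.3, part 3.* The bound $\gamma\le q-2$ follows from Theorem 3.1. For the other bound, let $a=r^{-1/r}$ and $c=(2q)^{-1/r}$, so that $a^r+2c^r=1$. Take
$$f=(c,-c,a),\qquad h=(c,-c,0),\qquad g=(c+\eta,-c-\eta,a).$$
Since $p\ge r>1$, we have $D(g,h)=a+o(\eta)$. Also $D(f,g)=2^{1/p}\eta$ and
$$M(f,g)=M(g,h)=1+2c^{r-1}\eta+o(\eta).$$
As $d(f,h)=a$, the triangle inequality forces
$$2^{1/p}\ge2ac^{r-1}=2^{1/r}r^{-1/r}q^{-1/q}.$$
Hence $2^\gamma\le q\,r^{1/(r-1)}<eq$.

For $r\ge3/2$ we have $q-2\le1$, so parts 1 and 3 give the final assertion. ∎

*Proof of Theorem 3.2.* Use [9] for $r=1$, Theorem 3.3 with $\gamma=0$ for $1<r\le2$, and Theorem 3.1 for $r>2$. ∎

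*Proof of Proposition 3.5.* For $r>2$, take
$$f=(1,2\varepsilon,0),\qquad h=(1,0,2\varepsilon),\qquad g=(1+\varepsilon^2,\varepsilon,\varepsilon).$$
Then $d(f,h)=2^{1+1/p}\varepsilon(1+O(\varepsilon^r))$, whereas
$$d(f,g)=d(g,h)\le2^{1/p}\varepsilon\,\frac{1+O(\varepsilon^r)}{1+\varepsilon^2}.$$
The triangle inequality fails for small $\varepsilon$.

For $r=2$ and $p>2$, use Theorem 3.1. For $r=2$ and $p<2$, choose $a,b>0$ with $a^p+b^p=1$ and $b$ so small that $a^{2-p}b^p>2b^2$. Take
$$f=(1,0,\varepsilon b),\qquad h=(1,\varepsilon a,0),\qquad g=f+\eta(\varepsilon a^{2-p},a,-b).$$
Differentiating in $\eta$ and then expanding in $\varepsilon$ gives
$$\begin{aligned}\lim_{\eta\downarrow0}\frac{d(f,h)-d(g,h)}\eta&=1+\frac{\varepsilon^2}2\big(2a^{2-p}-a^2-3b^2\big)+O(\varepsilon^4),\\ \lim_{\eta\downarrow0}\frac{d(f,g)}\eta&=1+\frac{\varepsilon^2}2\big(a^{2-p}-b^2\big)+O(\varepsilon^4).\end{aligned}$$
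The first limit exceeds the second by $\frac12\varepsilon^2(a^{2-p}b^p-2b^2)+O(\varepsilon^4)$, which is positive for small $\varepsilon$. ∎

*Proof of Proposition 4.1 and Theorem 3.4.* For $p\ge r$,
$$\tfrac12\|f-g\|\le D(f,g)\le\|f-g\|,\qquad \max(\|f\|,\|g\|,\|f-g\|)\le M(f,g)\le\|f\|+\|g\|.$$
This proves the proposition and the bound $d\le1$.

If $d(f,g)\le1/8$, the proposition shows that $\|f\|$ and $\|g\|$ are within a factor of two. A $d$-Cauchy sequence is therefore eventually zero, or its norms are eventually bounded above and away from zero. In the second case it is Cauchy in $L^r$. It has a nonzero limit there, and converges to that limit in $d$ by the upper bound. Finally, $L^r_+$ is closed in $L^r$. ∎

### 7.5. The distances $J_p$

*Proof of Theorem 4.2.* The cases $p=1$ and $p=\infty$ are in [5].

Let $1<p\le2$. In this proof put $s=p-1$ and $q=p/s\ge2$. Take distinct $f,g,h\in L^1_+$, scaled so that $\alpha=\Delta_p(f,g)$ and $\beta=\Delta_p(g,h)$ sum to $1$. Let $F,G,H$ be their integrals, and let $Z=\Delta_p(f,h)$. The vectors
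$$\mathbf x=\frac1\alpha\Big(\int(f-g)^+,\int(f-g)^-\Big),\qquad \mathbf y=\frac1\beta\Big(\int(g-h)^+,\int(g-h)^-\Big)$$
are nonnegative and have $\ell^p$ norm $1$. Subadditivity of positive and negative parts gives $Z\le\|\alpha\mathbf x+\beta\mathbf y\|_p\le1$.

Put $t=\frac12\|\mathbf x-\mathbf y\|_1\le1$, $w=\alpha\beta t^2\le\frac14$ and $W=\beta F+\alpha H$. Then
$$G-W=\alpha\beta\big((y_1-y_2)-(x_1-x_2)\big)\le2\alpha\beta t.\tag{11}$$

We first show that
$$Z^q\le1-\tfrac43w.\tag{12}$$
We may assume $t>0$. Then $\mathbf v=\lambda\mathbf x+(1-\lambda)\mathbf y$ has positive coordinates for $0<\lambda<1$, and $\|\mathbf v\|_p\le1$ implies $v_1^{2-p}+v_2^{2-p}\le4^{1-1/p}$. For $\phi(\lambda)=\|\mathbf v\|_p^p$, the Cauchy–Schwarz inequality gives
$$\phi''=ps\sum_iv_i^{p-2}(x_i-y_i)^2\ge\frac{4pst^2}{v_1^{2-p}+v_2^{2-p}}\ge p\,4^{1/p}st^2\ge3.6\,st^2,$$
where the last step uses $p\,4^{1/p}\ge e\ln4$. Since $\phi(0)=\phi(1)=1$, we get $Z^p\le\phi(\alpha)\le1-1.8sw$. Therefore
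$$Z^q\le e^{-1.8w}\le1-1.8w+1.62w^2\le1-\tfrac43w.$$

Let $\Gamma=1-\alpha^{p+1}-\beta^{p+1}$. From $\alpha^s\le1-s\beta$ and $\beta^s\le1-s\alpha$ we obtain $\Gamma\ge(2+s)\alpha\beta$. By Bernoulli's inequality,
$$(2\alpha\beta t)^q\,\Gamma^{-1/s}\le2\alpha\beta t^q(1+s/2)^{-1/s}\le\tfrac43w.$$
Together with (11), (12) and Hölder's inequality, this yields
$$G^p\le\big(Z^{-p}W^p+\Gamma\big)\big(Z^q+(2\alpha\beta t)^q\,\Gamma^{-1/s}\big)^{s}\le Z^{-p}(\beta F^p+\alpha H^p)+\Gamma.$$
Put $Q_1=F^p+G^p+\alpha^p$ and $Q_2=G^p+H^p+\beta^p$. Since $Z\le1$,
$$\alpha Q_1+\beta Q_2=\alpha F^p+\beta H^p+G^p+1-\Gamma\le Z^{-p}(F^p+H^p+Z^p).$$
Convexity of $Q\mapsto Q^{-1/p}$ now gives
$$J_p(f,g)+J_p(g,h)=2^{1/p}\big(\alpha Q_1^{-1/p}+\beta Q_2^{-1/p}\big)\ge2^{1/p}(\alpha Q_1+\beta Q_2)^{-1/p}\ge J_p(f,h).$$

Finally, let $2<p<\infty$. Fix $k\in(2,p)$, put $\sigma=\varepsilon^k$, and take
$$f=(1-2\varepsilon,2\varepsilon,0),\qquad h=(1-2\varepsilon,0,2\varepsilon),\qquad g=(1-2\varepsilon,\varepsilon+\sigma,\varepsilon+\sigma).$$
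Then $J_p(f,h)=2^{1+1/p}\varepsilon(1+O(\varepsilon^p))$, whereas
$$J_p(f,g)=J_p(g,h)\le\frac{\|(\varepsilon-\sigma,\varepsilon+\sigma)\|_p}{1+\sigma}=2^{1/p}\varepsilon\,\frac{1+O(\sigma^2/\varepsilon^2)}{1+\sigma}.$$
Both $\varepsilon^p$ and $\sigma^2/\varepsilon^2$ are $o(\sigma)$, so the triangle inequality fails for small $\varepsilon$.

By continuity and scale invariance, it also fails for some nonnegative integer vectors. Representing such a vector $\mathbf n$ by the set $\{(i,l):1\le l\le n_i\}$ preserves $J_p$ and gives a counterexample among finite sets. ∎
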